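\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{question}{\begin{center}\itshape}{\end{center}}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cG}{\mathcal G}
\newcommand{\Cvx}{\mathrm{Cvx}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{What does a typical convex ReLU network look like?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Input Convex Neural Networks (ICNNs) are convex because of sign constraints on their weights, but other ReLU networks can be convex too. We determine how common convex networks are and what most of them compute, at every fixed depth, when the input dimension and the widths grow proportionally. A network with Gaussian parameters and $L\ge2$ hidden layers of width $n$ is convex with probability $(n!)^{-L(L-1)/4}e^{O(n)}$, whereas it satisfies the ICNN constraints with probability $2^{-(L-1)n^2-n}$. Conditioned on convexity, with high probability, every ReLU ICNN that implements it has $2^{\Omega(n)}$ layers, whatever its widths. Yet the same network makes almost no use of its depth. It is uniformly close to a network with two hidden layers and, if its first layer is wide enough, to an ICNN with one hidden layer. The mechanism is that convexity forces the influence of most neurons to drop by a factor $\sqrt n$ from each layer to the next.
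\end{abstract}

\section{Introduction}

Many learning methods need a neural network that is convex in its input. In imaging, the gradient of such a network serves as a learned proximal operator \cite{fang}. In optimal transport, it serves as a transport map \cite{makkuva}. The usual choice is an Input Convex Neural Network (ICNN) \cite{amos}, in which all weights leaving hidden neurons are non-negative. Every convex piecewise affine function is implemented by an ICNN with one layer per affine piece \cite{chen}.

Sign constraints are not necessary for convexity. Gagneux, Massias, Soubies and Gribonval \cite{gagneux} characterized the non-degenerate ReLU networks that are convex. They showed that ICNNs lose nothing with one hidden layer, and found a convex network with two hidden layers that no ICNN of the same shape implements. Much larger gaps are now known. Some convex networks with two hidden layers require ICNNs of arbitrarily large depth \cite{bakaev}, and some convex networks of polynomial size require ICNNs of exponential size \cite{hertrich,black,kolman}. Deciding convexity is also computationally hard from two hidden layers on \cite{froese}.

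These results concern specially designed functions. They do not say whether ICNNs miss a few convex networks or nearly all of them. To explore this, Gagneux et al.\ drew small networks with Gaussian parameters and found many more convex networks than ICNNs. They left the probability of convexity open, and cautioned that some of the sampled functions might have another parameterization as an ICNN.

\begin{question}
How likely is a ReLU network to be convex,\\ and how does a typical convex network compare with ICNNs?
\end{question}

We answer both parts for every fixed number $L\ge2$ of hidden layers, when the input dimension and the widths are of the same order $n$.
\begin{enumerate}
\item Each neuron of the $\ell$-th hidden layer contributes a factor $n^{-(\ell-1)/2}$, up to a constant, to the probability of convexity (Theorem~\ref{thm:volume}). ICNNs therefore form a fraction $2^{-\Theta(n^2)}$ of the convex networks.
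\item Changing the parameterization does not help. A typical convex network is implemented by no ICNN of subexponential depth, even with unlimited widths (Theorem~\ref{thm:depth}).
\item A typical convex network is nevertheless close to a shallow one. If its first layer is wide enough, it is close to a one-hidden-layer ICNN (Theorem~\ref{thm:collapse}).
\end{enumerate}

Our starting point is the necessary condition of \cite{gagneux}: where a neuron switches, the derivative of the output with respect to that neuron must be non-negative. We show that in high dimension the input can switch a constant fraction of the neurons at will, while all other activations stay fixed. In particular, it can switch exactly those neurons of one layer that lower this derivative for a given neuron of the previous layer. The derivative stays non-negative only if it is about $\sqrt n$ times larger than theirs.

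The main difficulty is that convexity is very rare. Estimates for random networks at a fixed input, such as those of \cite{bartlett}, can fail with a much larger probability, so they say nothing after conditioning. We instead use properties of the weights that fail with probability $\exp(-n^{3/2})$, and construct suitable inputs deterministically.

Section~\ref{sec:setting} states the results. Section~\ref{sec:lower} gives a sufficient condition for convexity and the lower bound on its probability. Section~\ref{sec:regions} describes the activation regions of a random network, and Section~\ref{sec:upper} derives a necessary condition and the matching upper bound. Sections~\ref{sec:depth} and~\ref{sec:collapse} compare typical convex networks with ICNNs, first exactly and then approximately.

\section{Random convex ReLU networks}\label{sec:setting}

\subsection{MLPs and ICNNs}

Fix $L\ge2$ and $\kappa\ge2$. We consider a standard multilayer perceptron (MLP) $f:\R^d\to\R$ with $L$ \emph{hidden} layers:
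\[
y_0=x,\qquad z_\ell=W_\ell y_{\ell-1}+b_\ell,\quad y_\ell=\relu(z_\ell)\quad(1\le\ell\le L),\qquad f(x)=W_{L+1}y_L+b_{L+1}.
\]
The widths are $n_0=d,n_1,\dots,n_L$. We put
\[
n:=\max_{0\le\ell\le L}n_\ell,\qquad N:=n_2+\dots+n_L,
\]
and assume $n_\ell\ge n/\kappa$ for $0\le\ell\le L$. As in the experiment of \cite{gagneux}, all weights and biases are independent standard Gaussians. Let $\Cvx$ be the event that $f$ is convex on $\R^d$. A property holds for a \emph{typical convex network} if its conditional probability given $\Cvx$ tends to $1$ as $n\to\infty$.

An \emph{ICNN} is a feedforward ReLU network in which each pre-activation, as well as the output, is an affine function of $x$ plus a non-negative combination of earlier neurons. All skip connections are allowed. Its \emph{depth} is the largest number of ReLUs on a path. The MLP above satisfies the ICNN constraints when $W_2,\dots,W_{L+1}\ge0$, which has probability
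\begin{equation}\label{eq:icnn}
2^{-(n_1n_2+\dots+n_{L-1}n_L+n_L)}.
\end{equation}

Throughout, $c$ and $C$ are positive constants that depend only on $L$ and may change from line to line. The notations $O(\cdot)$ and $o(\cdot)$ may also depend on $\kappa$, and $n$ is large in terms of all fixed parameters. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

\subsection{Main results}

\begin{theorem}[Probability of convexity]\label{thm:volume}
Let $V:=2^{-n_1}\prod_{\ell=2}^L n^{-(\ell-1)n_\ell/2}$. Then
\[
\kappa^{-CN}\,V\ \le\ \PP(\Cvx)\ \le\ \kappa^{CN}\,V .
\]
In particular, if all hidden layers have width $n$, then $\PP(\Cvx)=(n!)^{-L(L-1)/4}e^{O(n)}$.
\end{theorem}

The lower bound does not use the assumption on $d$. Comparing it with \eqref{eq:icnn} shows that ICNNs form a fraction $2^{-\Theta(n^2)}$ of the convex networks in every input dimension. This includes the case $d=2$ studied numerically in \cite{gagneux}.

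\begin{theorem}[Exact implementation]\label{thm:depth}
There is $\gamma=\gamma(L,\kappa)>0$ such that a typical convex network is implemented by no ICNN of depth less than $2^{\gamma n}$, whatever its widths.
\end{theorem}

Since $f$ has at most $2^{Ln}$ affine pieces, depth $2^{Ln}$ always suffices \cite{chen}. The construction with one layer per piece is thus optimal for a typical convex network, up to the constant in the exponent.

\begin{theorem}[Approximation]\label{thm:collapse}
Let $\|\cdot\|_\infty$ be the supremum norm on the ball $\{|x|\le\sqrt d\}$.
\begin{enumerate}[label=(\roman*)]
\item For a typical convex network $f$, there is an MLP $g$ with two hidden layers, of widths $n_1$ and at most $n^{1-c}$, such that $\|f-g\|_\infty=o(1)\|f\|_\infty$.
\item Fix $0<\varepsilon<1$ and assume $n_1\ge C\varepsilon^{-2}N\log\kappa$. For a typical convex network $f$, there is a one-hidden-layer ICNN $g$ of width $n_1$ such that $\|f-g\|_\infty\le\varepsilon\|f\|_\infty$.
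\end{enumerate}
\end{theorem}

The assumption in (ii) holds, for example, when $d=n_1=n$, the other widths equal $\lceil n/\kappa\rceil$, and $\kappa$ is a large enough constant.

\begin{remark}
If $d\ge n_1$, the map $x\mapsto z_1$ is almost surely onto. Neither convexity nor the least depth of an implementing ICNN then depends on $d$. Theorems~\ref{thm:volume} and~\ref{thm:depth} therefore also cover arbitrarily large $d$, by replacing $d$ with $n_1$.
\end{remark}

\subsection{Patterns and sensitivities}

From now on we divide each $W_\ell$ by $\sqrt n$ and each $b_\ell$ by $n^{\ell/2}$. This multiplies $f$ by a positive constant, and the weights now have variance $1/n$.

A \emph{pattern} $a$ assigns a value $a_\mu\in\{0,1\}$ to each hidden neuron $\mu$, which is \emph{active} if $a_\mu=1$. The pattern of an input is $a_\mu(x)=\mathbf 1_{z_\mu(x)>0}$. Given any pattern $a$, let $D_\ell$ be the diagonal matrix of its values on layer $\ell$, and define
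\[
u_{L+1}:=1,\qquad v_\ell:=W_{\ell+1}^\top u_{\ell+1},\qquad u_\ell:=D_\ell v_\ell\qquad(1\le \ell\le L).
\]
The entry of $v_\ell$ at a neuron $\mu$ is its \emph{sensitivity} $v_\mu(a)$. It depends only on the part of $a$ in the layers after $\ell$. In the path-lifting notation of \cite{gagneux}, it equals $\ip{a^{\mu\to}}{\Phi^{\mu\to}}$.

Let $f_a$ be the affine function obtained by replacing each $\relu(z_\mu)$ with $a_\mu z_\mu$. Undoing these replacements one layer at a time, starting with the first, gives
\begin{equation}\label{eq:telescope}
f(x)=f_a(x)+\sum_\mu v_\mu(a)\,\big(\relu(z_\mu(x))-a_\mu z_\mu(x)\big).
\end{equation}

\section{A sufficient condition and the lower bound}\label{sec:lower}

\begin{lemma}\label{lem:sufficient}
If $v_\mu(a(x))\ge0$ for all $x$ and $\mu$, then $f$ is convex.
\end{lemma}

\begin{proof}
Each bracket in \eqref{eq:telescope} is non-negative, and it vanishes when $a=a(x)$. Hence $f=\max_x f_{a(x)}$ is a maximum of affine functions.
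\end{proof}

To meet this condition, we let one path of always active neurons dominate the network.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:volume}]
The \emph{spine} consists of the first neuron of each layer $2,\dots,L$ and of the output neuron. For $1\le\ell\le L$, let $p_\ell\in\R^{n_\ell}$ be the row of $W_{\ell+1}$ that feeds the spine, and let $W'_{\ell+1}$ consist of the other rows. Put $\eta:=1/(36\kappa)$ and $\delta_\ell:=(\eta/\sqrt n)^\ell$. Consider the following independent conditions:
\begin{itemize}
\item all entries of $p_1$ are at least $\delta_1$;
\item for $\ell\ge2$, the first entry of $p_\ell$ is at least $1/\kappa$ and the others lie in $[\delta_\ell,2\delta_\ell]$;
\item the biases of the spine are positive, and $\|W'_\ell\|\le3$ for $2\le\ell\le L$.
\end{itemize}
Under these conditions the spine is active at every input.

Fix a pattern in which the spine is active. Let $\sigma_\ell$ be the sensitivity of the spine neuron of layer $\ell$, with $\sigma_{L+1}=1$. We claim that $\sigma_{\ell+1}>0$ and that, entrywise,
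\[
\tfrac12\sigma_{\ell+1}p_\ell\le v_\ell\le\tfrac32\sigma_{\ell+1}p_\ell .
\]
This is clear for $\ell=L$. Suppose it holds for $\ell+1$. Then $\sigma_{\ell+1}\ge\sigma_{\ell+2}/(2\kappa)$, and the other entries of $v_{\ell+1}$ form a vector of norm at most $3\sigma_{\ell+2}\delta_{\ell+1}\sqrt n=3\sigma_{\ell+2}\eta\delta_\ell$. Therefore
\[
|v_\ell-\sigma_{\ell+1}p_\ell|\le9\sigma_{\ell+2}\eta\delta_\ell\le\tfrac12\sigma_{\ell+1}\delta_\ell .
\]
All entries of $p_\ell$ are at least $\delta_\ell$, so the claim follows. By Lemma~\ref{lem:sufficient}, $f$ is convex.

The first condition has probability at least $2^{-n_1}(1-\eta)^{n_1}$. For each $\ell\ge2$, the second has probability at least $e^{-n/\kappa^2}(c\,\eta^\ell n^{-(\ell-1)/2})^{n_\ell}$. The third has probability at least $c$, by \eqref{eq:norm}. Since $N\ge n/\kappa$, the product is at least $\kappa^{-CN}V$.
\end{proof}

\section{Activation regions in high dimension}\label{sec:regions}

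Let $F$ be the network $f$ with all biases set to zero. Since $F(x)=\lim_{s\to\infty}f(sx)/s$, it is convex whenever $f$ is. In the rest of the paper, $z_\mu$, $y_\ell$ and $a(x)$ refer to $F$, to which \eqref{eq:telescope} also applies.

\subsection{Simple points}

For a pattern $a$ and a neuron $\mu$ of layer $\ell$, let $g_\mu\in\R^d$ be row $\mu$ of $W_\ell D_{\ell-1}\cdots D_1W_1$. The \emph{region} of $a$ is the set of inputs at which $z_\mu\ge0$ for all active $\mu$ and $z_\mu\le0$ for all inactive $\mu$. On this region, $z_\mu(x)=\ip{g_\mu}{x}$.

\begin{definition}
The \emph{zero set} of an input $x$ is $Z=\{\mu:z_\mu(x)=0\}$. We call $x$ a \emph{simple point of $a$} if it lies in the region of $a$ and the vectors $g_\mu$, $\mu\in Z$, are linearly independent.
\end{definition}

Near a simple point, the neurons of $Z$ can be switched independently. The necessary condition of \cite{gagneux} then applies to every resulting pattern. We include the short argument.

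\begin{lemma}\label{lem:simple}
Let $x$ be a simple point of $a$ with zero set $Z$.
\begin{enumerate}[label=(\roman*)]
\item Every small enough $\zeta\in\R^Z$ is the value of $(z_\mu)_{\mu\in Z}$ at some point where all other pre-activations have the same signs as at $x$.
\item If $F$ is convex, then $v_\nu(a')\ge0$ for every $\nu\in Z$ and every pattern $a'$ that agrees with $a$ outside $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply \eqref{eq:telescope} to the subnetwork that ends at $\mu\in Z$. For small $\Delta$, this gives constants $c_{\mu\nu}$ such that, at $x+\Delta$,
\begin{equation}\label{eq:triangular}
z_\mu=\ip{g_\mu}{\Delta}+\sum_{\nu\in Z\text{ in earlier layers}}c_{\mu\nu}\big(\relu(z_\nu)-a_\nu z_\nu\big).
\end{equation}
Substitute $\zeta$ for $z$ and solve for $\Delta$. By independence there is a solution, which tends to $0$ with $\zeta$. Induction over the layers shows that it has the required pre-activations. This proves (i).

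For (ii), use (i) to find a point where $z_\nu=0$ and all other pre-activations are non-zero, with the signs given by $a'$. Near this point $z_\nu$ is linear. By \eqref{eq:triangular} and independence, it is not identically zero. Locally, $F$ is a linear function plus $v_\nu(a')\relu(z_\nu)$, so convexity gives $v_\nu(a')\ge0$.
\end{proof}

\subsection{Many neurons can switch together}

Put $K:=\lceil n^{0.9}\rceil$ and $B:=\max\{\kappa,\|W_1\|,\dots,\|W_{L+1}\|\}$. The next proposition is our main tool. Its last item says that a single region has faces on which many neurons from any prescribed large sets vanish. This resembles the neighborliness of random polytopes \cite{donoho}.

\begin{proposition}\label{prop:regions}
There is an event $\cG$ of probability at least $1-\exp(-n^{3/2})$ on which the following holds.
\begin{enumerate}[label=(\roman*)]
\item\label{it:signs} Take any submatrix of some $W_\ell$ with at least $K$ rows and $K$ columns, and change the signs of any of its rows. At least a tenth of the resulting entries are at most $-1/\sqrt n$.
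\end{enumerate}
Moreover, for each $t$ with $B^C\le t\le n^c$, there is a set of inputs of norm at most $2\sqrt n$, called \emph{$t$-regular}, with the following properties.
\begin{enumerate}[label=(\roman*),start=2]
\item\label{it:dense} Every input of norm at most $\sqrt n$ is within distance $\sqrt n/t$ of a $t$-regular input.
\item\label{it:live} A $t$-regular input $x$ is a simple point of $a(x)$, and each hidden layer has at least $n/t^C$ active neurons at $x$.
\item\label{it:faces} Let $x$ be $t$-regular and $t\le r\le n^c$. For $1\le\ell\le L$, let $U_\ell$ be any set of at least $n/r$ neurons of layer $\ell$. Then $a(x)$ has a simple point whose zero set contains at least $n/r^C$ neurons of each $U_\ell$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:regions}. We also call the pattern of a $t$-regular input $t$-regular.

\section{A necessary condition and the upper bound}\label{sec:upper}

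\subsection{Sensitivities decay from layer to layer}

\begin{proposition}\label{prop:decay}
Assume that $\cG$ holds and that $F$ is convex. Let $B^C\le t\le r\le n^c$, and let $a$ be a $t$-regular pattern. All but at most $n/r$ neurons $\mu$ of the first layer satisfy $v_\mu\ge0$. For each $\ell\ge2$, all but at most $n/r$ neurons $\mu$ of layer $\ell$ satisfy
\begin{equation}\label{eq:decay}
|v_\mu|\le r^C\,n^{-\ell/2}\,|u_1| .
\end{equation}
\end{proposition}

\begin{proof}
If more than $n/r$ first-layer neurons had negative sensitivity, Proposition~\ref{prop:regions}\ref{it:faces} would put one of them in the zero set of a simple point. This contradicts Lemma~\ref{lem:simple}.

Now let $\ell\ge2$ and $\beta\ge0$, and suppose that the set $U_\ell$ of neurons of layer $\ell$ with $|v_\mu|>\beta$ has more than $n/r$ elements. Let $U_1$ be the set of active first-layer neurons, and let every other $U_j$ be the whole layer. Apply Proposition~\ref{prop:regions}\ref{it:live} and \ref{it:faces}, with a fixed power of $r$ in place of $r$. We obtain a simple point of $a$ whose zero set contains sets $T_j\subseteq U_j$ of size at least $q:=n/r^C$. For $c$ small enough, $q\ge2K$. By Lemma~\ref{lem:simple}, $v_\mu>\beta$ on $T_\ell$.

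Suppose that $j\ge2$ and that $v_\mu>\beta_j\ge0$ on a set $T\subseteq T_j$ of size at least $q/2$. For $\nu\in T_{j-1}$, let
\[
T(\nu):=\{\mu\in T:(1-2a_\mu)W_j[\mu,\nu]\le-1/\sqrt n\}.
\]
By Proposition~\ref{prop:regions}\ref{it:signs}, we have $|T(\nu)|\ge q/20$ for all but fewer than $K$ choices of $\nu$. For such a $\nu$, let $a'$ be obtained from $a$ by switching the neurons of $T(\nu)$. This leaves $v_j$ unchanged, so Lemma~\ref{lem:simple} gives
\[
0\le v_\nu(a')=v_\nu(a)+\sum_{\mu\in T(\nu)}(1-2a_\mu)W_j[\mu,\nu]\,v_\mu(a)<v_\nu(a)-\frac{q\beta_j}{20\sqrt n}.
\]
Thus at least $q/2$ neurons of $T_{j-1}$ have sensitivity greater than $q\beta_j/(20\sqrt n)$.

Iterate from $j=\ell$ down to $j=2$. The neurons of $T_1$ are active, so
\[
|u_1|>\beta\Big(\frac{q}{20\sqrt n}\Big)^{\ell-1}\sqrt{q/2}\ \ge\ \beta\,n^{\ell/2}r^{-C}.
\]
This is impossible when $\beta$ is the right-hand side of \eqref{eq:decay}.
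\end{proof}

\subsection{The probability of such a decay}

An \emph{upper pattern} is a pattern on the layers $2,\dots,L$ with an active neuron in each of them. There are at most $2^N$ upper patterns, and every regular pattern restricts to one. For a fixed upper pattern $a$, the vectors $u_2,\dots,u_{L+1}$ are almost surely non-zero. With $\hat u_\ell:=u_\ell/|u_\ell|$, define
\[
\xi_\ell:=\sqrt n\,\frac{v_\ell}{|u_{\ell+1}|},\qquad R_{\ell+1}:=\|(I-\hat u_{\ell+1}\hat u_{\ell+1}^\top)W_{\ell+1}\|\qquad(1\le\ell\le L),
\]
and $R_1:=\|W_1\|$. Reveal the matrices from the last to the first. At each step, $\hat u_{\ell+1}$ is known before $W_{\ell+1}$ is revealed. By rotation invariance, \emph{the $\xi_\ell$ are standard Gaussian vectors, and all the $\xi_\ell$ and $R_\ell$ are independent}. Moreover,
\begin{equation}\label{eq:split}
\|W_{\ell+1}\|\le|\xi_\ell|/\sqrt n+R_{\ell+1}.
\end{equation}

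Let $k_0:=\lceil n^{1-c/2}\rceil$, with $c$ from Proposition~\ref{prop:decay}. In what follows, $t\ge\kappa$ is at most a fixed power of $\log n$. Let $E_a(t)$ be the event that
\begin{itemize}
\item $\xi_1$ has at most $k_0$ negative entries, and
\item for $\ell\ge2$ and $k_0<k\le n_\ell$, the $k$-th largest absolute entry of $\xi_\ell$ is at most $(tn_\ell/k)^{C_1}n^{-(\ell-1)/2}$.
\end{itemize}
Here $C_1$ is a large enough constant depending on $L$.

\begin{lemma}\label{lem:event}
If $\cG$ holds, $F$ is convex and $t\ge B^C$, then $E_a(t)$ holds for every $t$-regular pattern $a$. For every fixed upper pattern $a$,
\begin{equation}\label{eq:event}
\PP(E_a(t))\le t^{CN}V .
\end{equation}
\end{lemma}

\begin{proof}
For the first claim, apply Proposition~\ref{prop:decay} with $r=n^{c/2}$ and with $r=2tn/k$, and use $|u_1|\le B^L|u_{\ell+1}|$.

For the second, let $\rho>0$, and suppose that the $k$-th largest absolute entry of $\xi_\ell$ is at most $\rho(n_\ell/k)^{C_1}$ for all $k>k_0$. The product of $\min\{1,\rho^2/s^2\}$ over the $n_\ell-k_0$ entries $s$ of smallest absolute value is then at least $\prod_{k\le n_\ell}(k/n_\ell)^{2C_1}\ge e^{-2C_1n_\ell}$. For a fixed entry, the expectation of this factor is at most $2\rho$. By Markov's inequality and a union bound over sets of entries, the supposed event has probability at most
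\begin{equation}\label{eq:smallball}
C^{n_\ell}\rho^{\,n_\ell-k_0}.
\end{equation}
Take $\rho=t^{C_1}n^{-(\ell-1)/2}$. The condition on $\xi_1$ has probability at most $2^{-n_1}(n+1)^{k_0}$. Multiplying these bounds gives \eqref{eq:event}, because $k_0\log n=o(N)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:volume}]
By \eqref{eq:norm}, $\PP(B>\log n)\le\exp(-cn\log^2n)$. This probability and that of the complement of $\cG$ are both $o(\kappa^{-CN}V)$, since $\log(1/V)=O(n\log n)$.

Let $C_2$ be a large constant and let $C_2\kappa\le b\le\log n$. On $\Cvx\cap\cG\cap\{b<B\le2b\}$, Lemma~\ref{lem:event} gives an upper pattern $a$ for which $E_a(b^C)$ holds. By \eqref{eq:split}, either some $R_\ell$ exceeds $b/2$, or some $|\xi_\ell|$ exceeds $b\sqrt n/2$.

The first alternative is independent of $E_a(b^C)$ and has probability at most $e^{-cb^2n}$. On the second, the density of $\xi_\ell$ is at most $2^{n/2}e^{-b^2n/16}$ times the density of $\mathcal N(0,2I)$, and the proof of \eqref{eq:event} also applies to variance $2$. Summing over $a$,
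\[
\PP(\Cvx\cap\cG\cap\{b<B\le2b\})\le b^{CN}e^{-cb^2n}\,V .
\]
Since $N\le Ln$, the sum over $b=2^jC_2\kappa$ is $o(\kappa^{-CN}V)$ when $C_2$ is large enough. Finally, Lemma~\ref{lem:event} gives $\PP(\Cvx\cap\cG\cap\{B\le C_2\kappa\})\le\kappa^{CN}V$.
\end{proof}

Together with the lower bound, this proof shows that
\begin{equation}\label{eq:typical}
\text{a typical convex network satisfies $\cG$ and $B\le C_2\kappa$.}
\end{equation}
We fix $t_0:=\kappa^C$ large enough for the preceding results to apply with $t=t_0$ under \eqref{eq:typical}.

\section{Exact implementation by ICNNs}\label{sec:depth}

We find inside a typical convex network a small configuration that ICNNs cannot build quickly: a second-layer neuron with many incoming weights of each sign.

\subsection{A local obstruction}

For $(s,s',\tau)\in\R^p\times\R^p\times\R$, put
\[
\zeta:=\tau+\sum_{i=1}^p\relu(s_i)-\sum_{i=1}^p\relu(s'_i).
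\]

\begin{proposition}\label{prop:obstruction}
For any real coefficients $c_i,c'_i$, an ICNN without biases that implements
\begin{equation}\label{eq:obstruction}
\relu(\zeta)+\sum_ic_i\relu(s_i)+\sum_ic'_i\relu(s'_i)
\end{equation}
has depth at least $2^{p/3}/(p+4)$.
\end{proposition}

The strategy comes from Bakaev et al.\ \cite{bakaev}. One follows a rigid part of the function backwards through the ICNN, and uses isoperimetry to show that each ReLU destroys little of it. They apply this to triangulations, and we apply it to a product of two hypercubes.

For $D\subseteq\{\pm1\}^p$, the \emph{core} of $D$ is the largest subset of its complement in which every vertex has at least $p/3$ hypercube neighbors.

\begin{lemma}\label{lem:core}
If $(p+4)|D|<2^p$, the core of $D$ has a connected component $\Sigma(D)$ with more than $2^{p-1}$ vertices. If $D\subseteq\tilde D$ both satisfy this bound, then $\Sigma(\tilde D)\subseteq\Sigma(D)$.
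\end{lemma}

\begin{proof}
Delete $D$, then repeatedly delete any vertex with fewer than $p/3$ remaining neighbors. What remains is the core. The number of edges between deleted and remaining vertices starts at most at $p|D|$, and each further deletion lowers it by more than $p/3$. Hence at most $4|D|$ vertices are deleted in all.

By the edge-isoperimetric inequality \cite{harper}, at least $|S|$ edges leave any set $S$ of at most $2^{p-1}$ vertices. The components of this size therefore contain at most $p|D|$ vertices together, so a larger component exists. For the last claim, $\Sigma(\tilde D)$ is a connected subset of the core of $D$ with more than half of all vertices.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:obstruction}]
For $\sigma,\sigma'\in\{\pm1\}^p$, consider the two open convex cones
\[
\mathcal C^\pm(\sigma,\sigma'):=\{\operatorname{sign}s=\sigma,\ \operatorname{sign}s'=\sigma',\ \pm\zeta>0\},
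\]
which we call cells. Let $\Sigma,\Sigma'$ be non-empty connected subsets of the hypercube, and let $\varphi$ be a convex function that is linear on each cell indexed by $\Sigma\times\Sigma'$. By continuity, its linear forms on $\mathcal C^+(\sigma,\sigma')$ and $\mathcal C^-(\sigma,\sigma')$ differ by $\lambda$ times the linear form of $\zeta$ there. Here $\lambda\ge0$ is the jump of $\partial_\tau\varphi$. Adjacent cells on the same side share a facet parallel to the $\tau$-axis, so they have the same $\partial_\tau\varphi$. Hence $\lambda$ is constant on $\Sigma\times\Sigma'$. We say that $\varphi$ \emph{bends on} $\Sigma\times\Sigma'$ if $\lambda>0$.

All pre-activations and neurons of the ICNN are convex and positively homogeneous. Suppose that $\psi$ is the output or a pre-activation, and that it bends on $\Sigma\times\Sigma'$, where $\Sigma=\Sigma(D)$ and $\Sigma'=\Sigma(D')$. This holds for the output with $D=D'=\emptyset$.

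\emph{Passing through a sum.} The function $\psi$ is a linear function plus a positive combination of earlier neurons. If a sum of convex functions is linear on a cell, each term is affine there, hence linear by homogeneity. The values of $\lambda$ add up. So one of these neurons, say $\varphi=\relu(\tilde\psi)$, bends on $\Sigma\times\Sigma'$.

\emph{Passing through a ReLU.} Let $\Sigma_0$ be the set of $\sigma\in\Sigma$ such that $\varphi$ vanishes on $\mathcal C^+(\sigma,\sigma')$ for some $\sigma'\in\Sigma'$. We claim that $|\Sigma_0|\le2^{2p/3}$.

Fix such a pair $(\sigma,\sigma')$ and a coordinate $i$ for which the vertex $\sigma^i$, obtained by flipping $\sigma_i$, lies in $\Sigma$. Suppose that $\varphi$ also vanishes on a cell $\mathcal C^+(\tilde\sigma,\tilde\sigma')$ with $\tilde\sigma_i\ne\sigma_i$, and take a point $\tilde P$ in it. Take $P\in\mathcal C^+(\sigma,\sigma')$ with $|s_i|$ very small, all other coordinates of $(s,s')$ very large in absolute value, and $\tau$ larger still. Then $P+\tilde P\in\mathcal C^+(\sigma^i,\sigma')$ and $\varphi(P+\tilde P)\le\varphi(P)+\varphi(\tilde P)=0$. A non-negative linear function that vanishes at a point of an open cell vanishes on the whole cell. Thus $\varphi=0$ on both $\mathcal C^+(\sigma,\sigma')$ and $\mathcal C^+(\sigma^i,\sigma')$. It follows that $\varphi=-\lambda\zeta$ on the two corresponding cells $\mathcal C^-$. This function is not convex across $s_i=0$, a contradiction.

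All elements of $\Sigma_0$ therefore agree with $\sigma$ on at least $p/3$ fixed coordinates, which proves the claim. Symmetrically, the set $\Sigma_0'$ of $\sigma'\in\Sigma'$ such that $\varphi$ vanishes on $\mathcal C^-(\sigma,\sigma')$ for some $\sigma\in\Sigma$ has at most $2^{2p/3}$ elements.

On all cells indexed by $(\Sigma\setminus\Sigma_0)\times(\Sigma'\setminus\Sigma_0')$ we have $\varphi>0$, hence $\tilde\psi=\varphi$. So $\tilde\psi$ bends on $\Sigma(D\cup\Sigma_0)\times\Sigma(D'\cup\Sigma'_0)$, as long as Lemma~\ref{lem:core} applies.

If the depth $k$ were less than $2^{p/3}/(p+4)$, we could repeat these two steps $k$ times. We would reach a pre-activation that bends but depends on no earlier neuron. This is impossible, since such a pre-activation is linear.
\end{proof}

\subsection{Typical convex networks contain the obstruction}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
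Assume $\Cvx$ and \eqref{eq:typical}, and take a $t_0$-regular pattern $a$. By Proposition~\ref{prop:regions}\ref{it:faces}, it has a simple point whose zero set contains at least $n/\kappa^C$ neurons in each of the first two layers. Call these sets $T_1$ and $T_2$.

By Proposition~\ref{prop:regions}\ref{it:signs}, fewer than $K$ rows of $W_2[T_2,T_1]$ have less than a tenth of their entries negative, and likewise for positive entries. So there are $\mu\in T_2$ and $S\subseteq T_1$ such that $W_2[\mu,S]$ has exactly $p$ positive and $p$ negative entries, with $p\ge n/\kappa^C$.

By Lemma~\ref{lem:simple}, some point $x$ in the region of $a$ has zero set exactly $S\cup\{\mu\}$. Near $x$,
\[
z_\mu=\tau+\sum_{\nu\in S}W_2[\mu,\nu]\relu(z_\nu),
\]
where $\tau$ and the $z_\nu$, $\nu\in S$, are independent linear forms that vanish at $x$. By \eqref{eq:telescope}, $F$ is locally a linear function plus a combination of these $\relu(z_\nu)$ and of $\relu(z_\mu)$. The coefficient of the latter is $v_\mu(a)$. It is non-negative by Lemma~\ref{lem:simple}, and almost surely non-zero because $\xi_2$ is Gaussian.

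Suppose that an ICNN implements $f$. Removing its biases gives an ICNN for $F$. The directional derivative of $F$ at $x$ is again implemented by an ICNN without biases and of no greater depth: delete each neuron with negative pre-activation at $x$, and replace each neuron with positive pre-activation by that pre-activation. After subtracting a linear function, restricting to a subspace and rescaling, we obtain an ICNN for \eqref{eq:obstruction}. Proposition~\ref{prop:obstruction} concludes.
\end{proof}

\section{Approximation by shallow networks}\label{sec:collapse}

Theorem~\ref{thm:volume} shows that the decay of sensitivities for a single pattern already accounts for the probability of convexity. A second pattern with substantially different sensitivities would make the network much less likely, so all regular patterns must behave alike.

Precisely, Theorem~\ref{thm:volume} and Lemma~\ref{lem:event} let us discard any event whose intersection with $E_a(t_0)$ improves the bound \eqref{eq:event} by a factor $\kappa^{-CN}$, with $C$ large enough. This remains true after a union bound over pairs of upper patterns. We assume $\Cvx$ and \eqref{eq:typical}, and make finitely many such exclusions.

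\begin{lemma}\label{lem:projections}
Let $w$ and $w'$ be non-zero coordinate projections of one vector. If the sine of their angle is at most $s\le1/2$, then $|w-w'|\le4s|w|$.
\end{lemma}

\begin{proof}
The part of $w$ outside the support of $w'$ has norm at most $\operatorname{dist}(w,\R w')\le s|w|$, and symmetrically. Hence $|w-w'|\le s(|w|+|w'|)\le s(2|w|+|w-w'|)$.
\end{proof}

\subsection{Reduction to two hidden layers}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}(i)]
\emph{Step 1: the network is not small.} Let $t\in\{t_0,\log n\}$. If a $t$-regular pattern has $|u_1|\le\phi$, then by \eqref{eq:decay} the bound on $\xi_L$ in $E_a(t)$ holds with an extra factor $\phi$. By \eqref{eq:smallball}, this improves \eqref{eq:event} by the factor $\phi^{n_L-k_0}$. Taking $\phi=t^{-C\kappa}$ and comparing with Theorem~\ref{thm:volume}, we may assume that every $t$-regular pattern satisfies
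\begin{equation}\label{eq:notsmall}
B^L|u_\ell|\ge|u_1|\ge t^{-C\kappa}\qquad(1\le\ell\le L).
\end{equation}

For a fixed pattern with $u_1\ne0$, the vector $\sqrt n\,W_1^\top u_1/|u_1|$ is standard Gaussian and independent of the $\xi_\ell$. Its norm is at most $\phi\sqrt d$ with probability at most $(C\phi)^d$. For a small enough constant $\phi=\phi(L,\kappa)$, we may discard this event, even after a union bound over the first-layer patterns.

Fix a $t_0$-regular pattern $a$ for the rest of this section. By Proposition~\ref{prop:regions}\ref{it:live} and Lemma~\ref{lem:simple}, its region has non-empty interior, so convexity gives $F(x)\ge\ip{W_1^\top u_1(a)}{x}$ everywhere. Therefore
\begin{equation}\label{eq:sup}
\sup_{|x|\le1}F(x)\ge\gamma_0(L,\kappa)>0 .
\end{equation}

\emph{Step 2: directions agree in the layers after the second.} Let $a'$ be any $(\log n)$-regular pattern, and use primes for its vectors. Let $2\le\ell<L$, and let $\vartheta$ be the angle between $u_{\ell+1}$ and $u'_{\ell+1}$. Suppose that $\sin\vartheta\ge n^{-1/4}$.

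By Proposition~\ref{prop:decay} with $r=\log n$, three quarters of the entries of each of $\xi_\ell$ and $\xi'_\ell$ are at most $n^{-1/2+o(1)}$ in absolute value. So half of the entries of
\[
\xi^\perp:=(\xi'_\ell-\xi_\ell\cos\vartheta)/\sin\vartheta
\]
are at most $n^{-1/5}$ in absolute value. For fixed upper patterns $a,a'$, and given $W_{\ell+2},\dots,W_{L+1}$, the vector $\xi^\perp$ is standard Gaussian and independent of $\xi_1,\dots,\xi_\ell$. The bound \eqref{eq:event} thus improves by the factor $2^nn^{-n_\ell/10}$, and we discard this case.

\emph{Step 3: second-layer sensitivities agree.} We show by downward induction that
\begin{equation}\label{eq:agree}
|v'_\ell-v_\ell|\le n^{-1/4+o(1)}\qquad(2\le\ell\le L).
\end{equation}
We have $v'_L=v_L$. Suppose that \eqref{eq:agree} holds for some $\ell\ge3$. Then $u'_\ell$ is within $n^{-1/4+o(1)}$ of $D'_\ell v_\ell$, and its norm is at least $n^{-o(1)}$ by \eqref{eq:notsmall}. By Step 2, the angle between $D_\ell v_\ell$ and $D'_\ell v_\ell$ has sine at most $n^{-1/4+o(1)}$. Lemma~\ref{lem:projections} gives $|u'_\ell-u_\ell|\le n^{-1/4+o(1)}$. Applying $W_\ell^\top$ proves \eqref{eq:agree} for $\ell-1$.

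\emph{Step 4: conclusion.} Let $\bar v$ keep the $\lfloor n^{1-c}\rfloor$ entries of $v_2$ of largest absolute value, with the others set to zero. For $c$ small enough, \eqref{eq:decay} with $r=n^c$ gives $|\bar v-v_2|=o(1)$. Put $g(x):=\ip{\bar v}{y_2(x)}$.

At a $(\log n)$-regular input $x$ with pattern $a'$, we have $F(x)=\ip{v'_2}{y_2(x)}=g(x)+o(\sqrt n)$. Both $F$ and $g$ are $O(1)$-Lipschitz and positively homogeneous. Proposition~\ref{prop:regions}\ref{it:dense} therefore gives $\sup_{|x|\le1}|F-g|=o(1)$.

Finally, all rescaled bias vectors have norm at most $\log n$, except with probability $\exp(-cn\log^2n)$. Then $|f-F|=O(\log n)$ everywhere, whereas $\|F\|_\infty\ge\gamma_0\sqrt d$ by \eqref{eq:sup}.
\end{proof}

\subsection{Reduction to one hidden layer}

When the first layer is wide, the sign condition on $\xi_1$ is costly enough to fix the direction of $u_2$ as well.

\begin{proof}[Proof of Theorem~\ref{thm:collapse}(ii)]
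Keep the preceding notation and put $\alpha:=c\varepsilon$. By the assumption on $n_1$, any improvement of \eqref{eq:event} by a factor $e^{-c\alpha^2n_1}$ now suffices to discard an event. Note that $n_2\le n_1$ and $n=\max\{d,n_1\}$.

Let $\vartheta$ be the angle between $u_2$ and $u'_2$. For fixed upper patterns and given $W_3,\dots,W_{L+1}$, the pairs of corresponding entries of $\xi_1$ and $\xi'_1$ are independent. Both entries of a pair are non-negative with probability $(1-\vartheta/\pi)/2$. By Lemma~\ref{lem:event}, this happens for all but $2k_0$ pairs. If $\vartheta\ge\alpha$, that has probability at most $2^{-n_1}e^{-\alpha n_1/\pi+o(n)}$, so we may assume $\vartheta<\alpha$. By \eqref{eq:notsmall}, \eqref{eq:agree} and Lemma~\ref{lem:projections},
\begin{equation}\label{eq:utwo}
|u'_2-u_2|\le5\alpha|u_2| .
\end{equation}

Let $\bar\xi$ be the vector of absolute values of the entries of $\xi_1$. We may also assume that
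\begin{enumerate}[label=(\alph*)]
\item $\|W_1\|\le3$, $R_2\le3\sqrt{n_1/n}$ and $|\xi_1|\le2\sqrt{n_1}$;
\item any $k_0$ entries of $\xi_1$ form a vector of norm at most $\alpha\sqrt{n_1}$;
\item $\sup_{|x|\le1}\ip{\bar\xi}{y_1(x)}\ge c\sqrt{n_1}$.
\end{enumerate}
Indeed, for a fixed upper pattern these events depend only on $W_1$, $R_2$ and $\bar\xi$, so they are independent of $E_a(t_0)$. They fail with probability at most $e^{-c\alpha^2n_1}$. For (a) and (b), this follows from \eqref{eq:norm} and a union bound over $e^{o(n)}$ sets of entries. For (c) with $n=n_1$, a coordinate vector $x$ gives a sum of $n_1$ independent, identically distributed non-negative terms. For (c) with $n=d$, the supremum is at least $|W_1^\top\bar\xi|$.

Consider the one-hidden-layer ICNN
\[
g(x):=\frac{|u_2|}{\sqrt n}\,\ip{\bar\xi}{y_1(x)},\qquad\text{and put}\quad\omega:=|u_2|\sqrt{n_1/n}.
\]
At a $(\log n)$-regular input $x$, we have $F(x)=\ip{u'_2}{W_2y_1(x)}$. By \eqref{eq:split}, \eqref{eq:utwo} and (a), this is within $C\alpha\omega|x|$ of
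\[
\ip{u_2}{W_2y_1(x)}=\frac{|u_2|}{\sqrt n}\,\ip{\xi_1}{y_1(x)} .
\]
Since $\xi_1$ has at most $k_0$ negative entries, (b) shows that the latter is within $C\alpha\omega|x|$ of $g(x)$.

By \eqref{eq:notsmall}, $\omega$ is bounded below independently of $n$. Proposition~\ref{prop:regions}\ref{it:dense} therefore gives $\sup_{|x|\le1}|F-g|\le(C\alpha+o(1))\omega$. On the other hand, $\sup_{|x|\le1}g\ge c\omega$ by (c). The biases are negligible as in Step 4, and the claim follows when $\alpha/\varepsilon$ is small enough.
\end{proof}

\section{Conclusion}

The experiment of \cite{gagneux} pointed in the right direction: ICNNs implement a vanishing fraction of the convex ReLU networks, even when given unlimited width and subexponential depth. This abundance does not by itself bring rich functions. Most convex networks achieve convexity by suppressing nearly all the non-linearity of their later layers. A Gaussian prior restricted to convex networks thus has a strong bias towards shallow functions.

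Our results concern this prior and say nothing directly about trained networks. It would be useful to know whether training with a convexity penalty has the same bias. Three other cases remain open: the exact order of $\log\PP(\Cvx)$ when $d$ is much smaller than the widths, random networks with skip connections, and Theorem~\ref{thm:collapse}(ii) for equal widths.

\begin{thebibliography}{99}\small
\bibitem{amos} B. Amos, L. Xu, J. Z. Kolter. Input convex neural networks. ICML, 2017.
\bibitem{bakaev} E. Bakaev, F. Brunck, C. Hertrich, D. Reichman, A. Yehudayoff. On the depth of monotone ReLU neural networks and ICNNs. arXiv:2505.06169.
\bibitem{bartlett} P. L. Bartlett, S. Bubeck, Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. arXiv:2106.12611.
\bibitem{black} A. E. Black, C. Hertrich, S. Kober, G. Loho. Two linear programs are better than one. arXiv:2610.15909.
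\bibitem{chen} Y. Chen, Y. Shi, B. Zhang. Optimal control via neural networks: a convex approach. ICLR, 2019.
\bibitem{davidson} K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{donoho} D. L. Donoho, J. Tanner. Neighborliness of randomly projected simplices in high dimensions. \emph{PNAS} 102, 2005.
\bibitem{fang} Z. Fang, S. Buchanan, J. Sulam. What's in a prior? Learned proximal networks for inverse problems. ICLR, 2024.
\bibitem{froese} V. Froese, M. Grillo, C. Hertrich, M. Stargalla. Parameterized hardness of zonotope containment and neural network verification. arXiv:2509.22849.
\bibitem{gagneux} A. Gagneux, M. Massias, E. Soubies, R. Gribonval. Convexity in ReLU neural networks: beyond ICNNs? arXiv:2501.03017.
\bibitem{harper} L. H. Harper. Optimal assignments of numbers to vertices. \emph{J. SIAM} 12, 1964.
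\bibitem{hertrich} C. Hertrich, G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006.
\bibitem{kolman} P. Kolman, M. Kore\v{c}ek, H. R. Tiwary. Virtual extended formulations from efficient optimization. arXiv:2612.21167.
\bibitem{lovett} S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. \emph{SIAM J. Comput.} 44, 2015.
\bibitem{makkuva} A. Makkuva, A. Taghvaei, S. Oh, J. Lee. Optimal transport mapping via input convex neural networks. ICML, 2020.
\bibitem{sidak} Z. \v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62, 1967.
\end{thebibliography}

\appendix

\section{Background on Gaussian estimates}\label{app:gauss}

A $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/(2\lambda^2)}$. For a $j\times k$ standard Gaussian matrix $\Gamma$,
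\begin{equation}\label{eq:norm}
\PP\big(\|\Gamma\|>\sqrt j+\sqrt k+s\big)\le e^{-s^2/2}.
\end{equation}
Both facts can be found in \cite{davidson}. We also use \v{S}id\'ak's inequality \cite{sidak}: for centered jointly Gaussian $X_i$, the probability that $|X_i|\le s$ for all $i$ is at least $\prod_i\PP(|X_i|\le s)$.

\begin{fact}\label{fact:singular}
Let $j\ge k$. With probability at least $1-Ce^{-cjk}$, we have $\|\Gamma\|_F^2\le2jk$, and $\Gamma$ has at least $ck$ singular values of size at least $c\sqrt j$.
\end{fact}

\begin{proof}
The first bound follows from concentration. The sum of the singular values is $\sqrt k$-Lipschitz in the Frobenius norm. It is at least $\|\Gamma\|_F^2/\|\Gamma\|$, so its mean is at least $ck\sqrt j$ by \eqref{eq:norm}. By concentration, it is at least half its mean with the stated probability. The Cauchy--Schwarz inequality and the first bound then give the count.
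\end{proof}

\section{Proof of Proposition~\ref{prop:regions}}\label{app:regions}

\subsection{The event $\cG$}

For a pattern $a$ and a set $Z$ of neurons, write $Z^\perp:=\{\Delta\in\R^d:\ip{g_\mu}{\Delta}=0\text{ for all }\mu\in Z\}$. The next lemma says that fixing a few pre-activations leaves most others free to move.

\begin{lemma}\label{lem:free}
With probability at least $1-\exp(-cK^2)$, the following holds simultaneously for all $h\le L$, all integers $m$ with $K\le m\le d/4$, all patterns with at least $4m$ active neurons in each of the layers $1,\dots,h-1$, and all sets $Z$ of at most $m$ neurons from the layers $1,\dots,h$.
\begin{enumerate}[label=(\roman*)]
\item The vectors $g_\mu$, $\mu\in Z$, are linearly independent.
\item If $U$ is a set of $K$ neurons of one layer $\ell\le h$, disjoint from $Z$, then the map $Z^\perp\to\R^U$, $\Delta\mapsto(\ip{g_\mu}{\Delta})_{\mu\in U}$, has at least $cK$ singular values of size at least $(cm/n)^L$.
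\end{enumerate}
\end{lemma}

\begin{proof}
There are at most $e^{Cn}$ choices of $h$, $m$, the pattern, $Z$ and $U$. It suffices to treat one fixed choice.

Let $Z_j$ be the part of $Z$ in layer $j$. For $1\le j<h$, let $J_j$ be the set of active neurons of layer $j$ outside $Z$. Let $J_0$ be the set of all inputs, $Z_0=\emptyset$ and $D_0=I$. Thus $|J_j|\ge3m$. Let $M_j$ consist of the rows of $W_{j+1}^\top$ indexed by $J_j$. Define subspaces $S_j\subseteq\R^{n_j}$ by $S_h:=\R^{Z_h}$ and
\[
S_j:=\R^{Z_j}+D_jW_{j+1}^\top S_{j+1}=\R^{Z_j}\oplus M_jS_{j+1}.
\]
Then $S_0$ is the span of the $g_\mu$, $\mu\in Z$. The space $S_{j+1}$ has dimension at most $m$ and is independent of $M_j$, so $M_j$ is almost surely injective on it. Hence $\dim S_0=|Z|$, which is (i).

For (ii), start with $\beta_\ell\in\R^U$ and put $\beta_j:=D_jW_{j+1}^\top\beta_{j+1}$ for $j<\ell$. Let $\beta_j^\perp$ be the component of $\beta_j$ orthogonal to $S_j$. The transpose of the map in (ii) is $\beta_\ell\mapsto\beta_0^\perp$.

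We first find a subspace of $\R^U$ of dimension at least $cK$ on which $|\beta_\ell^\perp|\ge c|\beta_\ell|$. This is immediate if $\ell=h$, or if half of $U$ is inactive, because the corresponding coordinates are orthogonal to $S_\ell$. Otherwise $U\cap J_\ell$ has $k\ge K/2$ elements, and $M_\ell S_{\ell+1}$ is a uniformly random subspace of $\R^{J_\ell}$ of dimension at most $|J_\ell|/3$. By rotation invariance, we may regard this subspace as fixed and replace $\R^{U\cap J_\ell}$ with the range of a $|J_\ell|\times k$ standard Gaussian matrix $\Gamma$. Let $\Pi$ project onto the orthogonal complement of the fixed subspace. Fact~\ref{fact:singular} gives $|\Pi\Gamma w|\ge c\sqrt{|J_\ell|}\,|w|$ on a subspace of dimension at least $ck$. The Frobenius bound gives $|\Gamma w|\le C\sqrt{|J_\ell|}\,|w|$ on a subspace of codimension at most $ck/2$. Their intersection gives the required subspace.

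Next, for $j<\ell$, we have $\beta_j^\perp=\Pi_jM_j\beta_{j+1}^\perp$, where $\Pi_j$ projects $\R^{J_j}$ onto the orthogonal complement of $M_jS_{j+1}$. This projection has rank at least $2m$. Given $W_{j+2},\dots,W_h$, the restrictions of $M_j$ to $S_{j+1}$ and to its orthogonal complement are independent. So $\beta_{j+1}^\perp\mapsto\sqrt n\,\beta_j^\perp$ is conditionally a standard Gaussian map into a space of dimension at least $2m$. By Fact~\ref{fact:singular}, we have $|\beta_j^\perp|\ge c\sqrt{m/n}\,|\beta_{j+1}^\perp|$ on a subspace that retains a fraction $c$ of the current dimension.

There are at most $L+1$ steps, and each fails with probability at most $\exp(-cK^2)$. This proves (ii).
\end{proof}

Let $\cG$ be the event that the conclusion of Lemma~\ref{lem:free} and Proposition~\ref{prop:regions}\ref{it:signs} both hold. A standard Gaussian is at most $-1$ with probability greater than $0.15$. By Hoeffding's inequality and a union bound over submatrices and signs, item \ref{it:signs} fails with probability at most $e^{Cn-cK^2}$. Hence $\PP(\cG)\ge1-\exp(-n^{3/2})$.

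From now on we fix weights in $\cG$ and let $B^C\le t\le n^c$, with $C$ large and $c$ small. Then $t\ge\kappa$, and $t$ exceeds any required constant. The map $x\mapsto(z_\mu(x))_\mu$ is $t$-Lipschitz, and so is $\Delta\mapsto(\ip{g_\mu}{\Delta})_\mu$ for every pattern. We will replace $t$ by a power of itself a bounded number of times. By taking $c$ small enough, every quantity of the form $n/t^C$ or $n/r^C$ below exceeds $20K$.

\subsection{Moving pre-activations away from zero}

An input is \emph{$(h,t)$-live} if each of the layers $1,\dots,h$ has at least $n/t$ neurons with $z_\mu\ge1/t$. Moving the input by at most $\sqrt n/t^3$ changes at most $4n/t^2$ pre-activations by more than $1/(2t)$. Hence
\begin{equation}\label{eq:stable}
\text{every point within $\sqrt n/t^3$ of an $(h,t)$-live point is $(h,2t)$-live.}
\end{equation}

\begin{lemma}\label{lem:margin}
There is a constant $C_0$ with the following property. Within distance $\sqrt n/t^3$ of any $(h-1,t)$-live input, there is an input at which at most $n/t^3$ neurons of the layers $1,\dots,h$ satisfy $|z_\mu|<t^{-C_0}$.
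\end{lemma}

\begin{proof}
We treat the layers $j=1,\dots,h$ in order. Each step moves the input by at most $\sqrt n/t^4$ and adds at most $n/t^4$ neurons to an exceptional set $Z$.

Suppose that, at the current point $x$, all neurons outside $Z$ in the layers before $j$ satisfy $|z_\mu|\ge\delta$, where $t^{-C}\le\delta\le1$. Use the pattern $a(x)$. By \eqref{eq:stable}, Lemma~\ref{lem:free} applies with $j$ in place of $h$ and $m=\lfloor n/(8t)\rfloor$. Summing squared singular values shows that, for all but fewer than $K$ neurons $\mu$ of layer $j$, the projection of $g_\mu$ onto $Z^\perp$ has norm at least $\beta:=t^{-C}$.

Let $\xi$ be standard Gaussian in $Z^\perp$, and put $\rho:=\delta/(2t^4)$ and $\eta:=\beta/t^5$. With $\chi(s):=\min\{1,\relu(2-|s|)\}$, define
\[
X(\xi):=\sum_{\mu\text{ in layer }j}\chi\Big(\frac{z_\mu(x)+\rho\ip{g_\mu}{\xi}}{\rho\eta}\Big).
\]
Its mean is at most $K+2n/t^5\le n/(2t^4)$, and it is $(t\sqrt n/\eta)$-Lipschitz. By concentration, both $X\le n/t^4$ and $|\xi|\le2\sqrt n$ hold except with probability $2\exp(-nt^{-C})$.

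Since $|g_\mu|\le t$, \v{S}id\'ak's inequality shows that $|\ip{g_\mu}{\xi}|\le t^2$ for all $\mu$ with probability at least $\exp(-2Lne^{-t^2/2})$. This exceeds $2\exp(-nt^{-C})$, so some $\xi$ has all three properties.

Replace $x$ by $x+\rho\xi$. By induction over the layers before $j$, the pre-activations in $Z$ do not change, the others change by at most $\delta/2$, and the pattern is preserved. Hence the linear expression in $X$ gives the true new pre-activations of layer $j$. At most $n/t^4$ of them are smaller than $\rho\eta$ in absolute value. Add these neurons to $Z$ and replace $\delta$ by $\rho\eta$.
\end{proof}

An input is \emph{$(h,t)$-clear} if at most $n/t^2$ neurons of the layers $1,\dots,h$ satisfy $|z_\mu|<t^{-C_0}$. The input given by Lemma~\ref{lem:margin} is $(h,2t)$-clear.

\subsection{Moving pre-activations to prescribed values}

The next lemma is in the spirit of partial coloring in discrepancy theory \cite{lovett}. It makes many chosen constraints tight while making few others tight.

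\begin{lemma}\label{lem:steer}
Let $x$ be $(h-1,t)$-live and $(h,t)$-clear. Use the pattern $a(x)$, and consider only the layers $1,\dots,h$. Let $M\ge1$, and let $U$ be a set of at most $n/(M^2t^C)$ neurons. For $\mu\in U$, let $I_\mu$ be a closed interval of length at most $M$ that contains $z_\mu(x)$. For $\mu\notin U$, let $I_\mu$ be $[0,\infty)$ if $\mu$ is active and $(-\infty,0]$ otherwise. Let $H\subseteq\R^d$ be a subspace of codimension at most $L$.

Then there is $\Delta\in H$ such that $|\Delta|\le\sqrt n/t^3$ and $\ip{g_\mu}{x+\Delta}\in I_\mu$ for all $\mu$. Moreover, let $Z$ be the set of neurons for which this value is an endpoint of $I_\mu$. Then the $g_\mu$, $\mu\in Z$, are linearly independent, and each layer has fewer than $K$ neurons of $U\setminus Z$.
\end{lemma}

\begin{proof}
Put $m:=\lfloor n/(4t)\rfloor$ and $\delta:=t^{-C_0}$. Let $\beta\ge t^{-C}$ be the bound on singular values in Lemma~\ref{lem:free}. Maximize the quadratic form
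\[
\Psi(\Delta):=\sum_{\mu\in U}\ip{g_\mu}{\Delta}^2-\frac{\beta^2}{2}|\Delta|^2
\]
over all $\Delta\in H$ that satisfy the interval constraints. The point $0$ is feasible, and the sum is at most $|U|M^2$ on the feasible set. So a maximizer $\Delta$ exists. If the constant in the assumption on $|U|$ is large enough, then
\[
|\Delta|^2\le2|U|M^2/\beta^2\le\delta^2n/t^6 .
\]
At most $t^2|\Delta|^2/\delta^2\le n/t^4$ neurons have $|\ip{g_\mu}{\Delta}|\ge\delta$. Since $x$ is clear, $|Z|\le|U|+n/t^2+n/t^4\le m$. Lemma~\ref{lem:free}(i) gives independence.

Suppose that some layer had $K$ neurons of $U\setminus Z$. By Lemma~\ref{lem:free}(ii), $\Psi$ would be positive definite on a subspace of $Z^\perp$ of dimension greater than $L$. This subspace contains some non-zero $\Delta'\in H$. For small $s\ne0$, both points $\Delta\pm s\Delta'$ are feasible, and the average of their values is $\Psi(\Delta)+s^2\Psi(\Delta')>\Psi(\Delta)$. This contradicts maximality.
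\end{proof}

\subsection{Regular inputs}

Call $x$ \emph{$t$-regular} if $|x|\le2\sqrt n$ and $x$ is both $(L,t')$-live and $(L,t')$-clear for some $t'\in[t,t^C]$, where $C$ is supplied by the construction below. For any input of norm at most $2\sqrt n$, the vector of all pre-activations has norm at most $2t\sqrt n$. Hence, for $r\ge t$,
\begin{equation}\label{eq:moderate}
\text{at most $4n/r^2$ neurons satisfy $|z_\mu|>r^2$.}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:regions}\ref{it:dense}]
Every input is $(0,t)$-live. Starting from an input of norm at most $\sqrt n$, we make the layers live one at a time.

Suppose that the current point is $(h-1,s)$-live with $t\le s\le t^C$. Apply Lemma~\ref{lem:margin} and \eqref{eq:stable}, and replace $s$ by $2s$. The new point is $(h-1,s)$-live and $(h,s)$-clear. By \eqref{eq:moderate}, we can choose a set $U$ of $q=\lfloor n/s^C\rfloor$ neurons of layer $h$ with $|z_\mu|\le s^2$. Apply Lemma~\ref{lem:steer} with $I_\mu=[-3s^2,3s^2]$ on $U$, and with the subspace $H$ that preserves $\sum_{\mu\in U}z_\mu$.

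The earlier layers stay in their closed half-lines, so the linear expressions in that lemma are the true pre-activations. Their sum over $U$ is at least $-qs^2$, and all but fewer than $K$ of them equal $\pm3s^2$. Hence at least $q/3-K\ge q/4$ of them equal $3s^2$. Together with \eqref{eq:stable}, this shows that the new point is $(h,s^C)$-live.

After layer $L$, apply Lemma~\ref{lem:margin} once more. The total displacement is at most $(2L+1)\sqrt n/t^3\le\sqrt n/t$, so all points used have norm at most $2\sqrt n$. The last one is $t$-regular.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regions}\ref{it:live}]
The count of active neurons holds by definition. The zero set of $x$ has at most $n/t'^2$ elements, so Lemma~\ref{lem:free}(i) applies with $m=\lfloor n/(4t')\rfloor$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regions}\ref{it:faces}]
By \eqref{eq:moderate}, each $U_\ell$ contains a set $U'_\ell$ of $q=\lfloor n/r^C\rfloor$ neurons with $|z_\mu(x)|\le r^2$. Apply Lemma~\ref{lem:steer} with $h=L$, the parameter $t'$, and $U=\bigcup_\ell U'_\ell$. Take $I_\mu=[0,4r^2]$ for active $\mu\in U$ and $I_\mu=[-4r^2,0]$ for inactive $\mu\in U$. Let $H$ preserve the $L$ sums $\sum_{\mu\in U'_\ell}(2a_\mu-1)z_\mu$.

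The new point lies in the region of $a(x)$. Its zero set is contained in the set $Z$ of that lemma, so it is a simple point. At this point $\sum_{\mu\in U'_\ell}|z_\mu|\le qr^2$, so at most $q/4$ neurons of $U'_\ell$ are at the non-zero endpoint of their interval. Fewer than $K\le q/4$ are at neither endpoint. At least $q/2$ of them are therefore in the zero set.
\end{proof}

\end{document}
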